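\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}[prop]{Definition}

\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ed}{E_{\mathrm{d}}}
\newcommand{\hmax}{\overline{h}}
\newcommand{\hmin}{\underline{h}}

\title{Variable projection at finite width: global convergence to the best approximation and a second ultra-fast diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

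\begin{document}
\maketitle

\begin{abstract}
We analyze the \emph{Variable Projection (VarPro)} gradient flow for single-hidden-layer networks with a one-dimensional feature space, at finite width and with neither regularization nor noise. For ReLU features, this is the classical non-convex problem of least-squares approximation by linear splines with free knots. For a smooth, uniformly convex target $Y$ and any large enough width $M$, we prove that the flow converges to the best approximation by $M$ neurons from \emph{every} initialization with distinct features. On the natural time scale, the relative excess risk decays at an exponential rate independent of $M$. As $M\to\infty$, the feature distribution converges, uniformly in time and from an arbitrary initial distribution, to a \emph{weighted ultra-fast diffusion}. This is not the diffusion obtained by taking the infinite-width limit first: its exponent is $5$ instead of $2$, and its equilibrium is the optimal knot density $(Y'')^{2/5}$ instead of the teacher distribution. We also show that a positive teacher with $m$ neurons is recovered from every such initialization as soon as $M\ge m$, that convexity of the target cannot be dropped, and that a similar recovery result holds for Gaussian deconvolution.
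\end{abstract}

\section{Introduction}

Neural networks are nonlinear approximation schemes. By adapting its features to the target, a network with $M$ neurons can be much more accurate than a combination of $M$ features fixed in advance. Approximation theory quantifies this gain for the \emph{best} network of a given width~\cite{devore,dhp}. It does not say whether gradient methods find that network.

Most convergence results for training avoid this question by assuming that neurons are abundant. In the kernel regime the features barely move~\cite{jacot}. In the mean-field regime they do move, but the analysis is carried out at infinite width~\cite{chizatbach}, where the approximation error has disappeared. Neither regime describes how training allocates a limited number of neurons.

Barboni, Peyr\'e and Vialard~\cite{bpv} obtained an explicit description of feature learning for the \emph{Variable Projection (VarPro)} algorithm, in which the outer weights are optimized exactly at all times. At infinite width, and under regularity assumptions on the trajectories, they show that the feature distribution follows an ultra-fast diffusion when a ridge penalty on the outer weights tends to $0$. The algorithm as introduced by Golub and Pereyra~\cite{gp} has finite width and no penalty. We analyze it here for one-dimensional features and positive teachers, with no assumption on the trajectories. We find that it solves the best approximation problem, and that it does so through another ultra-fast diffusion.

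\subsection{Finite-width networks and variable projection}

Let $M\ge1$ be the width and $N=M+1$. The \emph{features}, or \emph{knots}, range over
\[
\Om_M=\{\om\in\mathbb{R}^M:\ 0=\om_0<\om_1<\dots<\om_M<\om_N=1\}.
\]
We consider ReLU networks with an affine skip connection,
\begin{equation}\label{eq:net}
F(x)=b_0+b_1x+\sum_{i=1}^M a_i(x-\om_i)_+,\qquad x\in[0,1].
\end{equation}
These are all the continuous piecewise affine functions with at most $M$ breakpoints. The data are uniform on $[0,1]$ and the target is produced by a teacher network.

\begin{assumption}[Positive teacher]\label{ass:pos}
Up to an affine function, $Y(x)=\int(x-y)_+\dd\bar\nu(y)$ for a finite positive measure $\bar\nu$ on $(0,1)$. Equivalently, $Y$ is convex and Lipschitz, and $Y''=\bar\nu$.
\end{assumption}

\noindent The quantitative results require more regularity.

\begin{assumption}[Smooth teacher]\label{ass:smooth}
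The measure $\bar\nu$ has a density $g\in\mathcal{C}^2([0,1])$ with $\min g>0$. We then set $w=g^{2/5}$, $W(x)=\int_0^xw$ and $\mu_*=w/W(1)$.
\end{assumption}

\paragraph{Variable Projection}
Eliminating the linear parameters gives the \emph{reduced risk} and its gradient flow:
\begin{equation}\label{eq:flow}
E(\om)=\min_{a,b}\frac12\|Y-F\|^2_{L^2(0,1)},\qquad \frac{\mathrm{d}}{\mathrm{d}t}\om(t)=-N^5\nabla E(\om(t)).
\end{equation}
The factor $N^5$ only sets the unit of time. It combines a factor $N^4$, which makes the optimal risk $E^*=\inf_{\Om_M}E$ of order one, with the usual mean-field factor $N$. The function $E$ is not convex, and the outer weights can blow up when knots approach each other.

\paragraph{Two ultra-fast diffusions}
The \emph{weighted ultra-fast diffusion} with exponent $r>1$ and weight $\bar\mu$ is the Wasserstein gradient flow of $\mu\mapsto\int\bar\mu^r\mu^{1-r}$~\cite{ips}. With a ridge penalty of strength $\lambda$, letting $M\to\infty$ and then $\lambda\to0$ leads to $r=2$ and $\bar\mu\propto g$~\cite{bpv}. We show that setting $\lambda=0$ and then letting $M\to\infty$ leads instead to
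\begin{equation}\label{eq:ufd}
\partial_t\mu=-\frac1{288}\,\partial_x\Big(w\,\partial_x\Big(\frac w\mu\Big)^4\Big)
\end{equation}
with no-flux boundary conditions. This is the gradient flow of $\frac1{1440}\int w^5\mu^{-4}$, so that $r=5$ and $\bar\mu\propto g^{2/5}$.

\subsection{Contributions and related works}

\paragraph{Contributions}
All convergence results below hold for every initialization with distinct features.
\begin{itemize}
\item For every positive teacher and every width, knots never collide. Either the risk tends to $0$, or all limit points are critical points with $M$ distinct knots (Theorem~\ref{thm:limit}). As a consequence, the risk converges to its infimum for teachers with at most $M$ neurons, for log-concave teachers, and for the singular targets $x^\alpha$, $\alpha>1$ (Corollary~\ref{cor:global}).
\item For every smooth teacher and $M$ large enough, the flow converges to the global minimizer. If $\hmin(0)$ is the smallest initial gap between knots, then for $t\ge1$,
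\[
E(\om(t))\le\big(1+C\,\hmin(0)^{-C/N^2}e^{-ct}\big)\,E^*,
\]
where $c$ and $C$ depend only on the teacher (Theorem~\ref{thm:rate}). This is our main result.
\item As $M\to\infty$, the distribution of the knots converges to the solution of~\eqref{eq:ufd}, uniformly over $t\ge0$ (Theorem~\ref{thm:ufd}). The initial distribution can be any probability measure.
\item A single inflection point of $Y$ creates open sets of initializations on which the risk stays above a constant independent of the width (Proposition~\ref{prop:trap}). Positivity of the teacher is therefore essential. The choice of ReLU is less so: for Gaussian deconvolution on the torus, VarPro recovers any $m$ positive spikes with $m+1$ particles, with no separation condition (Theorem~\ref{thm:gauss}).
\end{itemize}
The proofs for ReLU rest on a rigidity property which is uniform in $M$. If the gradient is small, then the mesh is regular, except that some knots may be doubled. The flow splits such pairs exponentially fast, and it can never bring two knots together faster than exponentially.

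\paragraph{Splines with free knots}
The minimizers of $E$ are well understood. Barrow, Chui, Smith and Ward~\cite{bcsw} showed that the best approximation of a smooth target with $Y''>0$ is unique if $\log Y''$ is concave or if $M$ is large, and that uniqueness can fail at any given $M$ otherwise. The optimal density $g^{2/5}$ and the asymptotics of $E^*$ are in~\cite{bs}. We claim no novelty for these static facts, and we reprove them in the form we need. Numerical descent on the knots has long been known to suffer from poor stationary points and coalescing knots~\cite{jupp}. Closest to our question, Welper~\cite{welper} proved that critical points with sufficient local resolution satisfy adaptive approximation bounds on regions where the target is convex or concave. These works do not prove that a descent method reaches the best approximation, and we know of no earlier result that does so from arbitrary initializations.

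\paragraph{Convergence of training and of VarPro}
Approximation bounds for trained univariate networks were obtained in the kernel regime in~\cite{gw}. Marion and Berthier~\cite{mb} proved that two-timescale training recovers a piecewise constant target when the student has enough neurons. Dus~\cite{dus} showed that local minima of the reduced risk on a finite sample are global under an overparameterization assumption. For finite teachers with planar features, the removal of spurious minima by a skip connection is studied in~\cite{zbgl}. At infinite width, \cite{cccf} gives local convergence rates for teachers with a positive density, and~\cite{gb} transfers mean-field rates to finite width. In spike deconvolution, the guarantees we know for descent methods are local~\cite{ta,kfl} or require many particles~\cite{chizat}. Theorem~\ref{thm:rate} concerns a different regime, in which the optimal risk is positive and is reached with ratio tending to $1$.

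\paragraph{Quantization and ultra-fast diffusion}
Caglioti, Golse and Iacobelli~\cite{cgi} derived an ultra-fast diffusion from the gradient flow of one-dimensional quantization, for densities close to uniform and well-prepared initial points. We borrow their Lagrangian viewpoint. The equation itself is studied in~\cite{ips}. The quantization energy only couples neighboring points. In contrast, the projection in~\eqref{eq:flow} couples all knots, and it can produce outer weights of both signs even for a positive teacher.

\subsection{Mathematical preliminaries and notations}

For $0\le i\le M$, the \emph{cell} $I_i=[\om_i,\om_{i+1}]$ has length $h_i$. We write $\hmax=\max_ih_i\ge1/N$ and $\hmin=\min_ih_i$. The Euclidean norm is $\|\cdot\|$ and the Wasserstein distance is $\Ww_2$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They are universal in Section~\ref{sec:risk}, and they depend only on $g$ under Assumption~\ref{ass:smooth}. The class of problems is invariant under $x\mapsto1-x$, so each statement about the right of a cell has a mirror statement about its left.

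\section{Structure of the reduced risk}\label{sec:risk}

We first express $E$ and its gradient through a potential solving a fourth-order equation. The identities of Sections~\ref{sec:dual} and~\ref{sec:dec} also hold for signed $\bar\nu$.

\subsection{Dual potential}\label{sec:dual}

Fix $\om\in\Om_M$, let $F$ be the optimal network and let $e=Y-F$ be the residual. Define $H(y)=\int_0^1(x-y)_+e(x)\dd x$. Up to normalization, this is the dual potential of~\cite{bpv}. By the normal equations,
\begin{equation}\label{eq:beam}
H''=e,\qquad H''''=\bar\nu-\sum_{i=1}^Ma_i\delta_{\om_i},\qquad H(\om_i)=0\ \ (0\le i\le N),\qquad H'(0)=H'(1)=0.
\end{equation}
Set $e_i=e(\om_i)$ and $\theta_i=H'(\om_i)$. On $\Om_M$, the Gram matrix of the features is polynomial and invertible, and their inner products with $Y$ are $\mathcal{C}^2$. Hence $E$ is $\mathcal{C}^2$. The envelope theorem and an integration by parts give
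\begin{equation}\label{eq:force}
f_i:=-\partial_{\om_i}E=a_i\theta_i,\qquad 2E=\int H\dd\bar\nu .
\end{equation}
We call $f_i$ the \emph{force} on knot $i$, and we set $f_0=f_N=0$.

\subsection{Decoupled risk and balanced configurations}\label{sec:dec}

For an interval $I=[a,b]$ of length $h$, let $H_I$ solve $H_I''''=\bar\nu$ on $(a,b)$ with $H_I=H_I'=0$ at both ends. On $[0,1]$, this problem has the symmetric Green function $G(\xi,\eta)=\frac16\xi^2(1-\eta)^2(3\eta-\xi-2\xi\eta)$ for $\xi\le\eta$. On $(0,1)^2$ it satisfies
\begin{equation}\label{eq:green}
0<G(\xi,\eta)\le\tfrac12\xi^2(1-\xi)^2,\qquad\int_0^1G(\xi,\eta)\dd\eta=\tfrac1{24}\xi^2(1-\xi)^2 .
\end{equation}
In particular, if $\bar\nu\ge0$, then $H_I$ is either identically zero or positive on $(a,b)$.

The function $H_I''$ differs from $Y$ by an affine function and is orthogonal to affine functions. It is therefore the residual of the least-squares line on $I$. Its values at $a$ and $b$ are
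\begin{equation}\label{eq:r}
r^L(I)=\frac1{h^2}\int_I(y-a)(b-y)^2\dd\bar\nu(y),\qquad r^R(I)=\frac1{h^2}\int_I(y-a)^2(b-y)\dd\bar\nu(y).
\end{equation}
Let $\Phi(I)=\frac12\int_I(H_I'')^2=\frac12\int_IH_I\dd\bar\nu$, and define the \emph{decoupled risk} $\Ed(\om)=\sum_i\Phi(I_i)$. By the envelope theorem, $\partial_b\Phi=\frac12(r^R)^2$ and $\partial_a\Phi=-\frac12(r^L)^2$, so that
\begin{equation}\label{eq:gradEd}
\partial_{\om_i}\Ed=\tfrac12\big(r^R(I_{i-1})^2-r^L(I_i)^2\big).
\end{equation}
On $I_i$, the difference $H-H_{I_i}$ is a cubic polynomial. With $\xi=(x-\om_i)/h_i$,
\begin{equation}\label{eq:hermite}
H=H_{I_i}+h_i\theta_i\,\xi(1-\xi)^2-h_i\theta_{i+1}\,\xi^2(1-\xi).
\end{equation}
Differentiating twice gives
\begin{gather}
e_i=r^L(I_i)-\frac{4\theta_i+2\theta_{i+1}}{h_i},\qquad e_{i+1}=r^R(I_i)+\frac{2\theta_i+4\theta_{i+1}}{h_i},\label{eq:ends}\\
E=\Ed+\sum_{i=0}^M\frac2{h_i}\big(\theta_i^2+\theta_i\theta_{i+1}+\theta_{i+1}^2\big)\ge\Ed.\label{eq:split}
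\end{gather}

\begin{defn}
A configuration $\om\in\Om_M$ is \emph{balanced} if $r^R(I_{i-1})=r^L(I_i)$ for $1\le i\le M$.
\end{defn}

\noindent This means that the least-squares lines of the cells join continuously, in which case they form $F$. It is thus equivalent to $\theta=0$. Balanced configurations are critical for both $E$ and $\Ed$.

\subsection{Stress and relative motion of the knots}

Let Assumption~\ref{ass:pos} hold. At each knot, fix a subgradient $Y'(\om_i)$, taking one-sided derivatives at $0$ and $1$. Define
\[
m_i=Y'(\om_{i+1})-Y'(\om_i),\qquad\varrho=\max_ih_im_i,\qquad s_i^\pm=Y'(\om_i)-F'(\om_i\pm),\qquad T_i^\pm=\tfrac12e_i^2-\theta_is_i^\pm .
\]
Thus $m_i$ is the teacher mass of $I_i$, and $T_i^\pm$ are the values of the \emph{stress} $\frac12(H'')^2-H'H'''$ on the two sides of $\om_i$. Since $a_i=s_i^--s_i^+$, the force is the jump of the stress:
\begin{equation}\label{eq:jump}
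f_i=T_i^+-T_i^-\qquad(1\le i\le M).
\end{equation}
Under Assumption~\ref{ass:smooth}, the stress has derivative $-gH'$ inside the cells, whence
\begin{equation}\label{eq:drift}
T_{i+1}^--T_i^+=\int_{I_i}g'H .
\end{equation}
In the next two lemmas, terms referring to cells outside $[0,1]$ are omitted.

\begin{lem}\label{lem:cell}
Write $h=h_i$, $m=m_i$ and $\Delta=e_{i+1}-e_i$. There are $\alpha,\beta\in[0,\frac34hm]$ and $\gamma,\gamma'\in[0,hm]$ such that
\begin{equation}\label{eq:cell}
-\frac{6\theta_i}h=2e_i+e_{i+1}-\alpha,\quad\frac{6\theta_{i+1}}h=e_i+2e_{i+1}-\beta,\quad hs_i^+=\Delta-\gamma,\quad hs_{i+1}^-=\Delta+\gamma'.
\end{equation}
Moreover $\|e\|_\infty\le\varrho$, and
\begin{gather}
T_i^+,\ T_{i+1}^-=\tfrac16\big(e_i^2+e_ie_{i+1}+e_{i+1}^2\big)+O\big(hm(|e_i|+|e_{i+1}|+hm)\big),\label{eq:stress}\\
-s_i^+\ge\frac2h\Big(e_i-\frac{\theta_{i+1}-\theta_i}h\Big),\qquad s_{i+1}^-\ge\frac2h\Big(e_{i+1}-\frac{\theta_{i+1}-\theta_i}h\Big),\label{eq:slope}\\
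2|e_j|\le\max(|e_{j-1}|,|e_{j+1}|)+\tfrac34\max(h_{j-1}m_{j-1},h_jm_j)\qquad(0\le j\le N).\label{eq:maxp}
\end{gather}
\end{lem}

\begin{proof}
On $I_i$, the function $e$ is convex with slopes in $[s_i^+,s_{i+1}^-]$, an interval of length $m$. So it lies below its chord, by at most $hm/4$. Since $H$ vanishes at both ends of $I_i$, we have $h\theta_i=-\int_{I_i}(\om_{i+1}-x)e$ and $h\theta_{i+1}=\int_{I_i}(x-\om_i)e$. This gives~\eqref{eq:cell}, and~\eqref{eq:stress} follows by substitution. Next, $e$ lies above its two end tangents and has mean $(\theta_{i+1}-\theta_i)/h$, which gives~\eqref{eq:slope}. Equating the two expressions of $\theta_j$ in~\eqref{eq:cell}, or using $\theta_0=\theta_N=0$, gives~\eqref{eq:maxp}. Hence $\max_j|e_j|\le\frac34\varrho$ and $\|e\|_\infty\le\varrho$.
\end{proof}

The velocity field of~\eqref{eq:flow} is not Lipschitz near collisions. The following one-sided bound takes the place of such regularity.

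\begin{lem}[Relative motion]\label{lem:gap}
For every cell,
\begin{equation}\label{eq:gap1}
f_{i+1}-f_i\ge-C\varrho\,(m_{i-1}+m_i+m_{i+1})\,h_i .
\end{equation}
If $\theta_i\le0\le\theta_{i+1}$, then also
\begin{equation}\label{eq:gap2}
f_{i+1}-f_i\ge|\theta_i|\,s_i^--\theta_{i+1}s_{i+1}^+-(h_im_i)^2 .
\end{equation}
\end{lem}

\begin{proof}
Keep the notation of Lemma~\ref{lem:cell}, and set $A=-6\theta_i/h$ and $B=6\theta_{i+1}/h$. From $f_j=\theta_j(s_j^--s_j^+)$ and~\eqref{eq:cell},
\[
f_{i+1}-f_i=\tfrac16\big(\Delta^2+(\alpha-\beta)\Delta+A\gamma+B\gamma'\big)-\theta_is_i^--\theta_{i+1}s_{i+1}^+ .
\]
If $A,B\ge0$, the first term is at least $-(hm)^2$, which proves~\eqref{eq:gap2}. In general $|A|,|B|,|\Delta|\le3\varrho$, so the first term is at least $\frac16\Delta^2-C\varrho hm$.

For $i\ge1$, set $\zeta=\theta_i/h_{i-1}$. Eliminating $e_{i-1}$ from~\eqref{eq:cell} on $I_{i-1}$ gives
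\[
-\theta_is_i^-=6\zeta^2-3e_i\zeta+O(|\theta_i|m_{i-1}),\qquad|\theta_i|\le\varrho h/2 .
\]
If $e_i\theta_i\le0$, then $6\zeta^2-3e_i\zeta\ge0$. Otherwise $A=3e_i+\Delta-\alpha$ and $e_i$ have opposite signs, so $3|e_i|\le|\Delta|+hm$ and
\[
6\zeta^2-3e_i\zeta\ge-\tfrac38e_i^2\ge-\tfrac1{12}\big(\Delta^2+h^2m^2\big).
\]
In both cases $-\theta_is_i^-\ge-\frac1{12}\Delta^2-C\varrho h(m_{i-1}+m_i)$. The mirror bound holds for $-\theta_{i+1}s_{i+1}^+$. The terms in $\Delta^2$ cancel in the sum, and~\eqref{eq:gap1} follows.
\end{proof}

\section{Properties of almost critical points of the reduced risk}

Doubling a knot of a critical configuration of width $M-1$ produces a degenerate critical configuration of width $M$, a phenomenon that goes back to~\cite{fa}. We show that, for positive teachers, this is the only degeneracy compatible with a small gradient, and that it is unstable.

\subsection{Clusters of knots}

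\begin{lem}\label{lem:cluster}
Fix $p\ge1$. Consider a sequence of positive teachers, widths, configurations and indices $j\ge1$ with $j+p\le N$. Suppose that $r:=e_j>0$ and
\[
T_j^-=(\tfrac12+o(1))r^2,\qquad\|f\|=o(r^2),\qquad h_km_k=o(r)\quad(j\le k<j+p).
\]
Then $p\le2$, eventually $j+p<N$, and every limit point of $(e_j,\dots,e_{j+p})/r$ is one of $(1,1)$, $(1,-2)$ and $(1,1,-2)$.
\end{lem}

\begin{proof}
The form $q(x,y)=x^2+xy+y^2$ is positive definite. By induction on $k$, \eqref{eq:jump} and~\eqref{eq:stress} give $e_{k+1}=O(r)$, $q(e_k,e_{k+1})=(3+o(1))r^2$ and $T_{k+1}^-=(\frac12+o(1))r^2$. Pass to a subsequence along which the ratios $e_k/r$ converge. The equation $q(1,y)=3$ has roots $1$ and $-2$, and $q(-2,y)=3$ has the single root $1$. So each cell has one of the limit types $(1,1)$, $(1,-2)$ or $(-2,1)$. By~\eqref{eq:cell}, these types eventually imply, respectively,
\[
\theta_k<0<\theta_{k+1},\qquad\theta_{k+1}<0,\qquad\theta_k>0 .
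\]
Hence $(1,1)$ cannot follow $(1,1)$, and $(-2,1)$ cannot follow $(1,-2)$. Only the three listed strings remain. In each of them $\theta_{j+p}\ne0$, so $j+p\ne N$.
\end{proof}

\begin{lem}\label{lem:fixed}
Let Assumption~\ref{ass:pos} hold and fix $M$. Consider a sequence in $\Om_M$ that converges in $[0,1]^M$, with $f\to0$ and $\liminf E>0$. Then $\theta\to0$, and $\bar\nu$ charges the interior of each limit cell of positive length. Moreover, each cell with $h_i\to0$ eventually satisfies $f_{i+1}-f_i>0$.
\end{lem}

\begin{proof}
It suffices to prove the claims along a subsequence of an arbitrary subsequence. Since $e$ is bounded, we may assume that $H\to H_*$ in $\mathcal{C}^1$.

Let $y$ be a limit knot with $H_*'(y)\ne0$. Then $y\in(0,1)$ and, by Rolle's theorem, $y$ is the limit of a single knot $\om_j$. Its weight $a_j=f_j/\theta_j$ tends to $0$. Let $I$ be the interval bounded by the nearest limit knots on either side of $y$ at which $H_*'=0$. All weights inside $I$ tend to $0$, so $H_*=H_I$ on $I$. But $H_I$ is identically zero or positive inside $I$, which contradicts $H_*(y)=0\ne H_*'(y)$. Therefore $\theta\to0$, and $H_*=H_I$ on each limit cell $I$.

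Call a cell \emph{vanishing} if its length tends to $0$. On any other cell, with limit $I$, the affine function $F$ converges. So the slopes of $e$ are bounded there, and its end values tend to $r^L(I),r^R(I)\ge0$. By~\eqref{eq:r}, both limits are positive if $\bar\nu$ charges the interior of $I$, and both are zero otherwise. In the first case we call the cell \emph{loaded}. A loaded cell exists because $\liminf E>0$.

Let $I_{j-1}$ be loaded, with $j\le M$. Then $e_j\to r_*>0$ and $T_j^-\to r_*^2/2$. If $I_j$ is not vanishing, it is loaded. Otherwise, apply Lemma~\ref{lem:cluster} to the maximal run of vanishing cells starting at $I_j$. The run does not reach $1$, so it is followed by a non-vanishing cell, whose left end value has a nonnegative limit. Only the string $(1,1)$ is then possible, and $I_{j+1}$ is loaded. Iterating in both directions shows that every non-vanishing cell is loaded. It also shows that every vanishing cell $I_i$ lies between two loaded cells, and that $e_i$ and $e_{i+1}$ have the same positive limit.

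For such a cell, $-\theta_i/h_i$ and $\theta_{i+1}/h_i$ have positive limits by~\eqref{eq:cell}. By~\eqref{eq:slope}, $s_i^-$ and $-s_{i+1}^+$ are eventually bounded below by a positive number. The last claim follows from~\eqref{eq:gap2}.
\end{proof}

\subsection{Rigidity estimates uniform in the width}

We now let Assumption~\ref{ass:smooth} hold, so that $m_i\asymp h_i$, $r^L(I_i)\asymp r^R(I_i)\asymp h_i^2$ and $\|e\|_\infty\le C\hmax^2$. The size of the gradient defines a length
\[
\ell=\|f\|^{1/4}.
\]
We call a cell \emph{long} if $h_i\ge K_0\ell$ and \emph{short} otherwise, where $K_0$ is given by the next lemma.

\begin{lem}[Long cells]\label{lem:long}
There is $K_0\ge1$, depending only on $g$, such that every long cell satisfies $|\theta_i|+|\theta_{i+1}|\le C\ell^3$ and
\begin{gather}
H=H_{I_i}+O(\ell^3h_i)\ \text{ on }I_i,\qquad T_i^+=\tfrac1{288}g(\om_i)^2h_i^4+O(h_i^5+\ell^3h_i),\label{eq:law}\\
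e_i\asymp e_{i+1}\asymp h_i^2,\qquad-s_i^+\asymp s_{i+1}^-\asymp h_i,\qquad T_i^+\asymp h_i^4 .\label{eq:comp}
\end{gather}
\end{lem}

\begin{proof}
We only use that $|f_j|\le\ell^4$ for all $j$. So we may assume $\ell>0$, the case $\ell=0$ following by a limit. Call $j$ an \emph{anchor} if $|\theta_j|\le\ell^3$. The indices $0$ and $N$ are anchors, and $|a_j|\le\ell$ if $j$ is not an anchor.

Suppose that none of $i+1,i+2,i+3$ is an anchor. The fourth divided difference of $H$ at $\om_i,\dots,\om_{i+4}$ vanishes. Hence $\int B\dd H''''=0$, where $B$ is the cubic B-spline with these knots, which satisfies $0\le B\le1$ and $\int B=(\om_{i+4}-\om_i)/4$~\cite{deboor}. By~\eqref{eq:beam}, this gives $h_i\min g\le12\ell$, which is false for large $K_0$. The same holds on the left. So $I_i$ lies between two consecutive anchors $p<q$, with at most four knots strictly between them.

Let $L=\om_q-\om_p\ge K_0\ell$ and $\xi=(x-\om_p)/L$. Write $H$ on $[\om_p,\om_q]$ as in~\eqref{eq:hermite}, with the load $g-\sum_{p<j<q}a_j\delta_{\om_j}$. This gives $|H''|\le CL^2$ and, by~\eqref{eq:green},
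\[
H\ge\Big(\frac{\min g}{24}L^4-2\ell L^3\Big)\xi^2(1-\xi)^2-L\ell^3\,\xi(1-\xi).
\]
For large $K_0$, every zero of $H$ in $[\om_p,\om_q]$ is therefore within $C\ell^3/L^2$ of an endpoint, and $|H'|\le C\ell^3$ there. This bounds $\theta_i$ and $\theta_{i+1}$, with a constant that does not grow with $K_0$.

By~\eqref{eq:ends}, $e_i=r^L(I_i)+O(\ell^3/h_i)$ and $e_{i+1}=r^R(I_i)+O(\ell^3/h_i)$. By~\eqref{eq:cell}, $s_i^+$ and $s_{i+1}^-$ are $O(h_i)$, so $T_i^+=\frac12r^L(I_i)^2+O(\ell^3h_i)$. Now~\eqref{eq:law} follows from~\eqref{eq:hermite} and $r^L(I_i)=g(\om_i)h_i^2/12+O(h_i^3)$. After enlarging $K_0$, the same estimates and~\eqref{eq:slope} give~\eqref{eq:comp}.
\end{proof}

\begin{lem}[Neighbors]\label{lem:next}
There is $K\ge K_0$, depending only on $g$, with the following property. Let $1\le i\le M$ and $h_{i-1}\ge K\ell$. If $I_i$ is long, then $h_i\asymp h_{i-1}$. If $I_i$ is short, then $i<M$, the cell $I_{i+1}$ is long, $h_{i+1}\asymp h_{i-1}$, $|e|\le Ch_{i-1}^2$ on $I_i$, and
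\begin{equation}\label{eq:open}
f_{i+1}-f_i\ge c\,h_{i-1}^3\,h_i .
\end{equation}
\end{lem}

\begin{proof}
If $I_i$ is long, then $h_i^2\asymp e_i\asymp h_{i-1}^2$. Suppose that $I_i$ is short. We claim that, for $K$ large, $i<M$, the cell $I_{i+1}$ is long and $e_{i+1}/e_i\in[\frac12,2]$.

Consider a sequence of counterexamples with $\ell/h_{i-1}\to0$, and set $r=e_i\asymp h_{i-1}^2$. By Lemma~\ref{lem:long}, $T_i^-=(\frac12+o(1))r^2$. Also $\|f\|=o(r^2)$, and short cells have $h_km_k=O(\ell^2)=o(r)$. By Lemma~\ref{lem:cluster}, the run of short cells starting at $I_i$ eventually has at most two cells and is followed by a long cell. The end values of a long cell are positive, so the limit string is $(1,1)$. This proves the claim.

The bounds on $h_{i+1}$ and on $e$ follow. By~\eqref{eq:cell}, $-\theta_i$ and $\theta_{i+1}$ are at least $ch_ih_{i-1}^2$ for $K$ large. Then~\eqref{eq:gap2} and~\eqref{eq:comp} give $f_{i+1}-f_i\ge ch_ih_{i-1}^3-Ch_i^4$. Since $h_i\le(K_0/K)h_{i-1}$, enlarging $K$ yields~\eqref{eq:open}.
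\end{proof}

Iterating Lemma~\ref{lem:next} would lose a constant factor at each cell. The stress is almost conserved, and this removes the loss.

\begin{prop}[Rigidity]\label{prop:rigid}
There are $\eps_0,c_0\in(0,1)$, depending only on $g$, such that the following holds whenever $\|f\|\le\eps_0\hmax^{9/2}$. We have $\hmax\le2/(c_0N)$. A cell is short if and only if $h_i<c_0/N$, and in that case $f_{i+1}-f_i\ge cN^{-3}h_i$.
\end{prop}

\begin{proof}
We choose $c_0$ first and $\eps_0$ afterwards. Since $\ell\le\eps_0^{1/4}\hmax$, we can ensure that $K\ell\le c_0\hmax$. Let $J_0$ be a cell of length $\hmax$, and let $J_1,J_2,\dots$ be the successive long cells to its right. Let $\tau_k\asymp|J_k|^4$ be the stress $T^+$ at the left end of $J_k$.

Assume that $J_0,\dots,J_{n-1}$ have length at least $c_0\hmax$ and that $J_{n-1}$ is not the last cell. In particular $n\le1/(c_0\hmax)$. By Lemma~\ref{lem:next}, $J_n$ exists. Moreover, for $k<n$, the cells $J_k$ and $J_{k+1}$ have comparable lengths and are separated by at most one short cell. On $J_k$ and on this short cell, $|H|\le C|J_k|^4\le C\tau_{k+1}$. By~\eqref{eq:jump} and~\eqref{eq:drift},
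\[
\tau_k\le(1+C|J_k|)\,\tau_{k+1}+\sum|f_j|,
\]
where the sum runs over the one or two knots between $J_k$ and $J_{k+1}$. As $\sum_k|J_k|\le1$, we get $\tau_0\le C(\tau_n+\sqrt{2n}\,\|f\|)$. Thus
\[
\hmax^4\le C_1\big(|J_n|^4+\eps_0c_0^{-1/2}\,\hmax^4\big),
\]
with $C_1\ge1$ independent of $c_0$ and $\eps_0$. Take $c_0=(2C_1)^{-1/4}$ and $\eps_0\le c_0^{1/2}/(2C_1)$. Then $|J_n|\ge c_0\hmax$, and the induction continues.

The same argument applies on the left of $J_0$. So all long cells have length at least $c_0\hmax\ge c_0/N$, and each short cell lies between two of them. At least half of the cells are long, whence $\hmax\le2/(c_0N)$. After decreasing $\eps_0$, we also have $K_0\ell\le c_0/N$. The last claim is~\eqref{eq:open}.
\end{proof}

\section{Training with gradient flow at any width}

The next result shows that the flow is well posed, and that degenerate critical configurations of positive risk attract no trajectory at all.

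\begin{thm}[Well-posedness and limit points]\label{thm:limit}
Let Assumption~\ref{ass:pos} hold and let $M\ge1$. For every $\om(0)\in\Om_M$, the flow~\eqref{eq:flow} has a unique solution in $\Om_M$, defined for all $t\ge0$. If $E(\om(t))$ does not tend to $0$, then the trajectory stays in a compact subset of $\Om_M$. In that case, each limit point is balanced, and $\bar\nu$ charges the interior of each of its $M+1$ cells.
\end{thm}

\begin{proof}
By~\eqref{eq:gap1}, $\frac{\mathrm{d}}{\mathrm{d}t}\log h_i\ge-CN^5\bar\nu((0,1))^2$. So the local solution cannot leave $\Om_M$ in finite time.

Suppose that $E(\om(t))\ge E_\infty>0$. By Lemma~\ref{lem:fixed} and compactness, there is $\eta>0$ such that $f_{i+1}-f_i>0$ whenever $E\ge E_\infty$, $\|f\|\le\eta$ and $h_i\le\eta$. Hence $\log\min(h_i,\eta)$ can only decrease at times when $\|f\|>\eta$, and it does so at a bounded rate. These times have finite total measure, because $N^5\int_0^\infty\|f\|^2\dd t\le E(\om(0))$. So all $h_i$ are bounded below. Limit points of a precompact gradient trajectory are critical, and Lemma~\ref{lem:fixed} applied to a constant sequence gives the last claim.
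\end{proof}

\begin{cor}\label{cor:global}
For every $M\ge1$ and every $\om(0)\in\Om_M$, we have $E(\om(t))\to E^*$ in each of the following cases:
\begin{enumerate}
\item $\bar\nu$ is a positive combination of at most $M$ Dirac masses, so that $E^*=0$;
\item $\bar\nu$ has a positive log-concave density $g$ on $(0,1)$;
\item $Y(x)=x^\alpha$ with $\alpha>1$.
\end{enumerate}
In the last two cases, $\om(t)$ converges to the unique minimizer of $E$.
\end{cor}

\begin{proof}
In the first case, $\bar\nu$ cannot charge $M+1$ disjoint intervals. In the other two, $E\ge\min\{\Phi(I):|I|\ge1/N\}>0$. It then suffices to show that there is at most one balanced configuration. Indeed, all trajectories then converge to it, and it is the unique minimizer because $E$ decreases along each of them.

Let $g$ be log-concave and let $\om\ne\om'$ be balanced. We may assume that $d=\max_j(\om_j'-\om_j)>0$. Let $i$ be the first index attaining this maximum, so that $h_{i-1}'>h_{i-1}$ and $h_i'\le h_i$. By~\eqref{eq:r},
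\[
r^R(I_{i-1})=\int_0^{h_{i-1}}y\Big(1-\frac y{h_{i-1}}\Big)^2g(\om_i-y)\dd y,\qquad r^L(I_i)=\int_0^{h_i}y\Big(1-\frac y{h_i}\Big)^2g(\om_i+y)\dd y .
\]
The ratio $g(x+d)/g(x)$ is nonincreasing. With $\gamma=g(\om_i')/g(\om_i)$, we obtain the contradiction
\[
r^R(I_{i-1}')>\gamma\,r^R(I_{i-1})=\gamma\,r^L(I_i)\ge r^L(I_i').
\]

For $Y=x^\alpha$, viewed on $(0,\infty)$, the quantity $r^L([a,b])$ is strictly increasing in $b$. So the balance equations determine $\om_2,\dots,\om_N$ from $\om_1$. They are invariant under dilations. Two balanced configurations are therefore proportional, and they are equal since $\om_N=1$.
\end{proof}

In the first case, each atom of $\bar\nu$ is approached by a knot, since $F$ is affine away from the knots. A student of the same width as the teacher thus converges to the teacher's features, however close these are to each other.

The third case shows that training can improve the \emph{order} of approximation. For $1<\alpha<3/2$, equispaced knots give an $L^2$ error of order at least $N^{-\alpha-1/2}$, because of the first cell. Started from these knots, the flow reaches the optimal error. This error is $O(N^{-2})$, as interpolation at the points $(i/N)^2$ shows.

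\section{Quantitative convergence of gradient flow}

Throughout this section, Assumption~\ref{ass:smooth} holds. Along the flow, we write
\[
\Ll=N^4E,\qquad\Dd=-\frac{\mathrm{d}\Ll}{\mathrm{d}t}=N^9\|f\|^2 .
\]
Since $\Phi(I_i)\asymp h_i^5$ and $\|e\|_\infty\le C\hmax^2$, we have
\begin{equation}\label{eq:Lbounds}
c\le cN^4\sum_ih_i^5\le\Ll\le C(N\hmax)^4 .
\end{equation}
Rigidity first gives a smoothing effect: the optimal order of approximation is reached in unit time, whatever the initialization.

\begin{lem}\label{lem:smooth}
For every $M$ and every $\om(0)\in\Om_M$,
\[
N\hmax\le C(1+\Dd^{1/9}),\qquad\Ll(t)\le C(1+t^{-4/5}),\qquad\int_0^t\Dd^{1/2}\le Ct^{1/10}\quad\text{for }t\le1 .
\]
\end{lem}

\begin{proof}
By Proposition~\ref{prop:rigid}, either $N\hmax\le2/c_0$ or $\Dd>\eps_0^2(N\hmax)^9$. This is the first bound. With~\eqref{eq:Lbounds}, it gives $\dot\Ll\le-c\Ll^{9/4}$ as long as $\Ll\ge C$, and the second bound follows. For the third, sum the estimate $\int_s^{2s}\Dd^{1/2}\le(s\Ll(s))^{1/2}\le Cs^{1/10}$ over $s=2^{-k}t$, $k\ge1$.
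\end{proof}

\subsection{Linear convergence rate}

\begin{thm}\label{thm:rate}
Let Assumption~\ref{ass:smooth} hold. There are $M_0,c,C>0$, depending only on $g$, such that the following holds for $M\ge M_0$. The reduced risk has a unique critical point $\om^*\in\Om_M$. It is the global minimizer, and
\begin{equation}\label{eq:best}
N^4E^*=\frac1{1440}\Big(\int_0^1g^{2/5}\Big)^5+O(1/N).
\end{equation}
For every $\om(0)\in\Om_M$, the flow~\eqref{eq:flow} converges to $\om^*$ and, for all $t\ge1$,
\[
\frac{E(\om(t))-E^*}{E^*}\le C\,\hmin(0)^{-C/N^2}e^{-ct}.
\]
\end{thm}

\noindent The prefactor is bounded as soon as the initial gaps exceed $e^{-N^2}$. For the unscaled flow $\dot\om=-\nabla E$, a relative accuracy $\eps\le1/2$ is then reached in time $O(M^5\log(1/\eps))$.

\begin{proof}
Call a configuration \emph{regular} if $\|f\|\le\eps_0\hmax^{9/2}$ and $\hmin\ge c_0/N$. By Proposition~\ref{prop:rigid}, all its cells are long and have length $\asymp1/N$. We prove a Polyak--\L ojasiewicz inequality outside a set of times, and then bound the measure of that set.

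\emph{Step 1: convexity of the decoupled risk.} Use the coordinates $z_i=W(\om_i)$ and set $d_i=z_{i+1}-z_i$. Regular configurations lie in a convex set $\mathcal{C}=\{z:\ c/N\le d_i\le C/N\}$. For $I=[a,a+h]$, with $z=W(a)$ and $d=W(a+h)-W(a)$, we have $\Phi(I)=d^5\psi(z,d)$, where
\[
\psi(z,d)=\frac{\frac12\iint G(\xi,\eta)\,g(a+h\xi)\,g(a+h\eta)\dd\xi\dd\eta}{\big(\int_0^1w(a+h\xi)\dd\xi\big)^5}.
\]
The function $\psi$ is $\mathcal{C}^2$ up to $d=0$. Since $w^5=g^2$, \eqref{eq:green} gives $\psi(z,0)=1/1440$ for all $z$. Hence $\partial_z\psi=O(d)$ and $\partial_z^2\psi=o(1)$ as $d\to0$, uniformly in $z$. It follows that
\[
\partial_d^2\Phi=d^3/72+O(d^4),\qquad\partial_z\partial_d\Phi=O(d^5),\qquad\partial_z^2\Phi=o(d^5).
\]
Let $u$ be a variation of $z$, with $u_0=u_N=0$, and let $v_i=u_{i+1}-u_i$. Then $\|u\|\le N\|v\|$. On $\mathcal{C}$ and for $N$ large,
\[
\nabla_z^2\Ed[u,u]\ge cN^{-3}\|v\|^2-CN^{-5}\|u\|\|v\|-o(N^{-5})\|u\|^2\ge cN^{-5}\|u\|^2 .
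\]
A critical point of $E$ has no short cell, so it is regular, and it is balanced by Lemma~\ref{lem:long}. It is thus a critical point of $\Ed$ in $\mathcal{C}$, and there is at most one such point. By Theorem~\ref{thm:limit} and~\eqref{eq:Lbounds}, this point $\om^*$ exists and attracts all trajectories. So it minimizes $E$, and $E^*=\Ed(\om^*)=\min_{\mathcal{C}}\Ed$. On $\mathcal{C}$ we have $\Ed=\frac1{1440}(1+O(1/N))\sum_id_i^5$, and the sum is smallest when all $d_i$ equal $W(1)/N$. This proves~\eqref{eq:best}.

\emph{Step 2: regular configurations.} By~\eqref{eq:comp}, $a_i=s_i^--s_i^+\ge c/N$, so $|\theta_i|\le CN|f_i|$. Then~\eqref{eq:split} gives $E-\Ed\le CN^3\|f\|^2$. By~\eqref{eq:ends},
\[
|r^R(I_{i-1})-r^L(I_i)|\le CN\big(|\theta_{i-1}|+|\theta_i|+|\theta_{i+1}|\big),
\]
so~\eqref{eq:gradEd} gives $\|\nabla\Ed\|\le C\|f\|$. The gradients in $z$ and in $\om$ have comparable norms. By Step 1, $\Ed-E^*\le CN^5\|\nabla\Ed\|^2$. With $\Ll^*=N^4E^*$, we obtain
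\begin{equation}\label{eq:PL}
\Dd\ge c\,(\Ll-\Ll^*).
\end{equation}

\emph{Step 3: large gradients.} Let $\Tt_1$ be the set of times at which $\|f\|>\eps_0\hmax^{9/2}$. On $\Tt_1$, by~\eqref{eq:Lbounds},
\[
\Dd\ge c(N\hmax)^9\ge c(N\hmax)^3\Ll^{3/2}\ge c\Ll .
\]
So~\eqref{eq:PL} also holds on $\Tt_1$. Moreover, since $\Ll\ge c$,
\begin{equation}\label{eq:budget}
\int_{\Tt_1}(N\hmax)^3\dd t\le C\int_0^\infty\Dd\,\Ll^{-3/2}\dd t\le C .
\end{equation}

\emph{Step 4: doubled knots.} Let $\Tt_2$ be the set of times outside $\Tt_1$ at which the configuration is not regular. Consider the locally Lipschitz function $\Lambda=\log_+(c_0/(N\hmin))$. Almost everywhere, we have $\dot\Lambda\le-cN^2$ on $\Tt_2$ by Proposition~\ref{prop:rigid}, and $\dot\Lambda\le CN^2(N\hmax)^3$ on $\Tt_1$ by~\eqref{eq:gap1}. At all other times $\Lambda=0$, so $\dot\Lambda=0$ almost everywhere there. Since $\Lambda\ge0$, \eqref{eq:budget} gives
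\[
|\Tt_2|\le C+CN^{-2}\log(1/\hmin(0)).
\]
The function $\Ll$ is nonincreasing and~\eqref{eq:PL} holds outside $\Tt_2$. Hence $\Ll(t)-\Ll^*\le\Ll(1)e^{-c(t-1-|\Tt_2|)}$. We conclude using $\Ll(1)\le C$, from Lemma~\ref{lem:smooth}, and $\Ll^*\ge c$.
\end{proof}

\subsection{Infinite-width limit and ultra-fast diffusion}

To allow arbitrary initial measures, we write~\eqref{eq:ufd} in terms of the quantile function $X(t,\cdot):(0,1)\to[0,1]$ of $\mu_t$.

\begin{defn}\label{def:sol}
A curve $(\mu_t)_{t\ge0}$ of probability measures on $[0,1]$ is a \emph{solution} of~\eqref{eq:ufd} if $X\in\mathcal{C}([0,\infty),L^2)$, $\partial_tX\in L^2_{\mathrm{loc}}((0,\infty),L^2)$, and the following holds for almost every $t$. The function $X(t,\cdot)$ is absolutely continuous, $X(t,0)=0$, $X(t,1)=1$, $(\partial_\sigma W(X))^4\in H^1(0,1)$, and
\begin{equation}\label{eq:lag}
\partial_tX=\frac{w(X)}{288}\,\partial_\sigma\big[(\partial_\sigma W(X))^4\big].
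\end{equation}
\end{defn}

\noindent For a smooth positive density, $\partial_\sigma=\mu^{-1}\partial_x$ and $\partial_\sigma W(X)=w/\mu$. So~\eqref{eq:lag} says that the flux of $\mu$ is $\frac w{288}\partial_x(w/\mu)^4$, which is~\eqref{eq:ufd}. Uniqueness follows from the standard $L^1$-contraction argument for doubly nonlinear equations~\cite{otto}.

\begin{lem}\label{lem:unique}
There is at most one solution with a given initial measure.
\end{lem}

\begin{proof}
Let $X,\tilde X$ be two solutions. Set $Z=W(X)$, $\tilde Z=W(\tilde X)$ and $U=\int_{\tilde X}^X\mathrm{d}x/w(x)$. For $\chi(s)=\tanh(s/\eps)$ and almost every $t$,
\[
\int_0^1\partial_tU\,\chi(Z-\tilde Z)\dd\sigma=-\frac1{288}\int_0^1\big((\partial_\sigma Z)^4-(\partial_\sigma\tilde Z)^4\big)\,\partial_\sigma(Z-\tilde Z)\,\chi'(Z-\tilde Z)\dd\sigma\le0,
\]
because $\partial_\sigma Z,\partial_\sigma\tilde Z\ge0$. The functions $U$ and $Z-\tilde Z$ have the same sign. Letting $\eps\to0$ shows that $\|U(t,\cdot)\|_{L^1}$ is nonincreasing.
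\end{proof}

\begin{thm}\label{thm:ufd}
Let Assumption~\ref{ass:smooth} hold. For each $M$, consider a solution of~\eqref{eq:flow} and set $\hat\mu^M_t=\frac1M\sum_i\delta_{\om_i(t)}$. Assume that $\hat\mu_0^M$ converges narrowly to a probability measure $\mu_0$ on $[0,1]$, and that $\log(1/\hmin(0))=o(M^2)$. Then~\eqref{eq:ufd} has a unique solution $(\mu_t)_{t\ge0}$ starting from $\mu_0$, and
\[
\lim_{M\to\infty}\ \sup_{t\ge0}\ \Ww_2(\hat\mu_t^M,\mu_t)=0,\qquad\Ww_2(\mu_t,\mu_*)\le Ce^{-ct}.
\]
Moreover, $N^4E(\om(t))\to\frac1{1440}\int_0^1(\partial_\sigma W(X))^5\dd\sigma$ in $L^1_{\mathrm{loc}}(0,\infty)$.
\end{thm}

\noindent By the Borel--Cantelli lemma, the assumptions hold almost surely for independent samples from a bounded density.

\begin{proof}
Let $X^M(t,\cdot)$ be the piecewise affine function with $X^M(t,i/N)=\om_i(t)$. It is the quantile function of a measure at $\Ww_2$-distance $O(N^{-1/2})$ from $\hat\mu^M_t$. Fix $0<t_0<t_1$ and set $Q=(t_0,t_1)\times(0,1)$. In Steps 1--4, constants may also depend on $t_0$ and $t_1$.

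\emph{Step 1: compactness.} We have $\|\partial_tX^M\|_{L^2}^2\le\Dd$ and $\int_{t_0}^\infty\Dd\le\Ll(t_0)\le C$. With Lemma~\ref{lem:smooth}, this makes the curves $t\mapsto X^M(t,\cdot)$ equicontinuous in $L^2$ on $[0,\infty)$. Monotone functions with values in $[0,1]$ form a compact subset of $L^2$. So a subsequence converges in $L^2$, locally uniformly in $t\ge0$, to a curve $X$ with the time regularity of Definition~\ref{def:sol}, starting from the quantile function of $\mu_0$. By~\eqref{eq:Lbounds}, $\|\partial_\sigma X^M\|_{L^5}^5\le C\Ll$. Hence, for $t>0$, $X(t,\cdot)$ is absolutely continuous with boundary values $0$ and $1$.

For $\chi\in\{g,g'\}$, define step functions $P$ and $R^\chi$ by their values on $(i/N,(i+1)/N)$:
\[
P_i=N^4T_i^+,\qquad R_i^\chi=N^5\int_{I_i}\chi H .
\]
By~\eqref{eq:jump}, \eqref{eq:drift} and~\eqref{eq:force},
\begin{equation}\label{eq:discrete}
\dot\om_i=N(P_i-P_{i-1})-R^{g'}_{i-1},\qquad\Ll=\frac12\int_0^1R^g\dd\sigma .
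\end{equation}
We have $T_0^+=e_0^2/2$, $|H|\le Ch_i^2\hmax^2$ on $I_i$, and $N^4\sum_i|f_i|\le\Dd^{1/2}$. By Lemma~\ref{lem:smooth}, at each time,
\begin{equation}\label{eq:dom}
\|P\|_\infty+\mathrm{TV}(P)+\|R^\chi\|_\infty+\|\partial_\sigma X^M\|_\infty^5\le C(1+\Dd^{5/9}).
\end{equation}

\emph{Step 2: doubled knots are rare.} Call a short cell a \emph{pair} if it has a neighbor of length at least $K\ell$. By Lemma~\ref{lem:next}, both neighbors of a pair are long and have comparable lengths. Set $\hat h_i=h_{i-1}$ if $I_i$ is a pair, and $\hat h_i=0$ otherwise. Every cell satisfies
\[
\frac{f_{i+1}-f_i}{h_i}\ge c\,\hat h_i^3-C\ell\,\hmax^2 .
\]
For a pair, this is~\eqref{eq:open}. For any other short cell, it follows from~\eqref{eq:gap1}. For a long cell, it follows from $|f_j|\le\ell^4$ and $\ell\le h_i$. Now $N\ell=(\Dd/N)^{1/8}$, so $(N\ell)(N\hmax)^2\le CN^{-1/8}(1+\Dd^{1/2})$. Integrating $\frac{\mathrm{d}}{\mathrm{d}t}\log h_i$ over $[0,t_1]$ and using Lemma~\ref{lem:smooth}, we obtain
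\begin{equation}\label{eq:rare}
\max_i\int_0^{t_1}(N\hat h_i)^3\dd t\le CN^{-2}\log(1/\hmin(0))+CN^{-1/8}\longrightarrow0 .
\end{equation}

\emph{Step 3: local equilibrium.} We claim that, in $L^1(Q)$,
\begin{equation}\label{eq:closure}
P-\tfrac1{288}\,g(X^M)^2(\partial_\sigma X^M)^4\to0,\qquad R^\chi-\tfrac1{720}\,(\chi g)(X^M)(\partial_\sigma X^M)^5\to0 .
\end{equation}
Let $D_0\ge1$. By~\eqref{eq:dom}, the times at which $\Dd>D_0$ contribute at most $CD_0^{-4/9}$. So it suffices to consider, for fixed $D_0$, the times at which $\Dd\le D_0$. At these times, $N\hmax$ is bounded and $N\ell\to0$ uniformly.

On long cells, both differences tend to $0$ uniformly, by~\eqref{eq:law} and~\eqref{eq:green}. On short cells, $\partial_\sigma X^M$ and $R^\chi$ tend to $0$ uniformly, and only $P$ remains to be bounded. On a pair, $|P|\le C(N\hat h_i)^4$ by~\eqref{eq:stress} and Lemma~\ref{lem:next}, which is negligible by~\eqref{eq:rare}. For any other short cell, consider the maximal run of short cells containing it. By Lemma~\ref{lem:next}, the long cells adjacent to this run have length less than $K\ell$. So $e=O(\ell^2)$ at the knots that they share with the run. Applying~\eqref{eq:maxp} at the other knots of the run gives $e_j=O(\ell^2)$ at all of them. Then $P=O((N\ell)^4)$ by~\eqref{eq:stress}. This proves~\eqref{eq:closure}.

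\emph{Step 4: identification of the limit.} Since $X^M$ is monotone, \eqref{eq:dom} shows that $P/g(X^M)^2$ is bounded in $L^1((t_0,t_1),BV)$. We have $|x-y|^4\le|x^4-y^4|$ for $x,y\ge0$. So~\eqref{eq:closure} gives, for each $\eta\in(0,1)$,
\[
\limsup_{M\to\infty}\ \sup_{0<\eta'\le\eta}\ \int_{t_0}^{t_1}\!\!\int_0^{1-\eta}|\partial_\sigma X^M(t,\sigma+\eta')-\partial_\sigma X^M(t,\sigma)|^4\dd\sigma\dd t\le C\eta .
\]
Thus $\partial_\sigma X^M$ is asymptotically within $C\eta^{1/4}$ of the difference quotient of $X^M$ with step $\eta$, and these quotients converge by Step 1. Also, $\partial_\sigma X^M$ is bounded in $L^9(Q)$ by Lemma~\ref{lem:smooth}. Hence $\partial_\sigma X^M\to\partial_\sigma X$ in $L^1(Q)$, and then in $L^5(Q)$.

Multiply the first equation of~\eqref{eq:discrete} by a test function, sum by parts and use~\eqref{eq:closure}. In the sense of distributions,
\[
\partial_tX=\tfrac1{288}\,\partial_\sigma\big[g(X)^2(\partial_\sigma X)^4\big]-\tfrac1{720}\,(gg')(X)(\partial_\sigma X)^5 .
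\]
For almost every $t$, the bracket is therefore in $W^{1,1}(0,1)$. It equals $w(X)(\partial_\sigma W(X))^4$. Since $w^4w'=\frac25gg'$, the product rule turns this equation into~\eqref{eq:lag}, which in turn gives $(\partial_\sigma W(X))^4\in H^1$. So $X$ defines a solution, and the whole sequence converges by Lemma~\ref{lem:unique}. The convergence of the risk follows from the second equation of~\eqref{eq:discrete}.

\emph{Step 5: large times.} Let $t\ge1$, and recall $z_i$, $d_i$ and $\psi$ from the proof of Theorem~\ref{thm:rate}. By~\eqref{eq:Lbounds} and Lemma~\ref{lem:smooth}, $d_i\le CN^{-4/5}$. Therefore
\[
\Ll\ge N^4\Ed=\frac1{1440N}\sum_i(Nd_i)^5+O(N^{-4/5}).
\]
For $x\ge0$, we have $x^5\ge1+5(x-1)+4(x-1)^2$. Apply this to $x=Nd_i/W(1)$, and bound $\Ll$ by Theorem~\ref{thm:rate}, in which $\hmin(0)^{-C/N^2}\to1$. For $M$ large,
\[
\frac1N\sum_i\big(Nd_i-W(1)\big)^2\le C\big(e^{-ct}+N^{-4/5}\big).
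\]
The left-hand side bounds $\max_i|z_i-W(1)i/N|^2$. Hence $\Ww_2(\hat\mu^M_t,\mu_*)\le C(e^{-ct}+N^{-2/5})$. Letting $M\to\infty$ gives the bound on $\Ww_2(\mu_t,\mu_*)$. Together, these two bounds upgrade locally uniform convergence to uniform convergence on $[0,\infty)$.
\end{proof}

\section{Other teachers and feature maps}

\subsection{Targets with inflection points}

Theorem~\ref{thm:rate} applies, up to a change of sign, whenever $g\in\mathcal{C}^2$ does not vanish. Its conclusion fails as soon as $g$ has simple zeros.

\begin{prop}\label{prop:trap}
Let $Y''=g\in\mathcal{C}^1([0,1])$. Assume that $g$ has at least one zero, and that all its zeros are simple and lie in $(0,1)$. There is $c>0$ such that, for every large $M$, a nonempty open set of initializations satisfies $E(\om(t))\ge c$ for all $t\ge0$.
\end{prop}

\begin{proof}
The zeros of $g$ cut $[0,1]$ into finitely many closed \emph{nodal intervals}. Assign to each of them a fixed number of knots, at least $n$. Each zero $y$ then lies in a \emph{junction cell} $[a,b]$ joining two consecutive groups of knots. We call the other cells \emph{ordinary}. Let $\Kk$ be the compact set of such weakly ordered configurations for which every junction cell satisfies
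\[
g'(y)\,r^L\le0\le g'(y)\,r^R ,
\]
with $r^L=r^R=\Phi=0$ on cells of length zero. Let $\Kk^\circ\subset\Om_M$ be the open subset where all inequalities are strict. A small cell $[y-\eps,y+\eps]$ is strictly admissible, since $r^R\sim-r^L\sim g'(y)\eps^3/15$. So $\min_\Kk\Ed\to0$ as $n\to\infty$. We fix $n$ so large that, at any minimizer, every nodal interval contains an ordinary cell of positive length.

We claim that all minimizers of $\Ed$ on $\Kk$ lie in $\Kk^\circ$. If an ordinary cell had length zero, its redundant knot could be used to halve another ordinary cell of the same nodal interval. This strictly decreases $\Ed$, because a least-squares residual changes sign at least twice, while $Y$ meets a line at most twice on a nodal interval. If a junction cell had length zero, replacing it by $[y-\eps,y+\eps]$ would cost $O(\eps^5)$ and gain an amount of order $\eps$ on its neighbors.

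Suppose now that a junction cell has length $h>0$, with $g'(y)>0$ and $r^R=0$. The other cases are symmetric. Since $(x-y)g(x)\ge0$ on $[a,b]$,
\begin{gather*}
(b-y)r^R-(y-a)r^L=\frac1h\int_a^b(x-a)(b-x)(x-y)g\dd x>0,\\
(b-y)\,\partial_b(h^2r^R)=h^2r^R+\int_a^b(x-a)^2(x-y)g\dd x>0 .
\end{gather*}
So $r^L<0$, and a small increase of $b$ is admissible. It decreases $\Ed$ by~\eqref{eq:gradEd}, a contradiction. Hence $r^L$ and $r^R$ are nonzero with opposite signs, which also forces $a<y<b$. This proves the claim.

At a minimizer, $\nabla\Ed=0$, and $r^R(I_{i-1})$ and $r^L(I_i)$ both have the sign of $g(\om_i)$. So the minimizer is balanced, and $E=\Ed$ there. The set
\[
\big\{\om\in\Kk^\circ:\ E(\om)<\min\nolimits_{\Kk\setminus\Kk^\circ}\Ed\big\}
\]
is therefore open and nonempty. Since $E\ge\Ed$, trajectories starting in it stay in a compact subset of $\Kk^\circ$. Finally, assign exactly $n$ knots to the first nodal interval $[0,y_1]$. Every configuration in $\Kk$ then has a cell of length at least $y_1/(n+1)$, so $\Ed\ge c$ on $\Kk$, with $c$ independent of $M$.
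\end{proof}

\subsection{Gaussian deconvolution on the torus}

Let $k_s$ be the heat kernel on $\mathbb{T}=\mathbb{R}/\mathbb{Z}$ and fix $\tau>0$. For a finite positive measure $\bar\nu$ and distinct points $\om_i\in\mathbb{T}$, consider
\[
E(\om)=\min_a\frac12\|k_\tau\star(\bar\nu-\nu)\|^2_{L^2(\mathbb{T})},\qquad\nu=\sum_{i=1}^Ma_i\delta_{\om_i}.
\]
With the optimal $\nu$, set $H=k_{2\tau}\star(\bar\nu-\nu)$. As before, $H(\om_i)=0$ and~\eqref{eq:force} holds.

\begin{thm}\label{thm:gauss}
From every initialization with distinct points, the gradient flow of $E$ is defined for all times and converges. Either $E\to0$, or the limit consists of $M$ distinct points with positive weights. If $\bar\nu$ is a positive combination of at most $M-1$ Dirac masses, then $E\to0$.
\end{thm}

The proof uses zero-counting arguments which are classical for Chebyshev systems~\cite{ks,braess}. Say that a distribution $\sum_k\sum_{j<n_k}c_{kj}\delta_{y_k}^{(j)}$ has \emph{length} at most $\sum_kn_k$.

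\begin{lem}\label{lem:zeros}
If $\varsigma\ne0$ has length at most $2p+1$, then $k_{2\tau}\star\varsigma$ has at most $2p$ zeros, counted with multiplicity.
\end{lem}

\begin{proof}
The distribution $\varsigma$ is a limit of combinations of $2p+1$ disjoint smooth bumps, which change sign at most $2p$ times around $\mathbb{T}$. By Sturm's theorem, the heat flow does not increase the number of sign changes~\cite{angenent}. So $k_s\star\varsigma$ changes sign at most $2p$ times for every $s>0$. The function $k_{2\tau}\star\varsigma$ is analytic and nonzero. If it has a zero of order $n$ at $y$, then $\eps^{-n/2}(k_{2\tau-\eps}\star\varsigma)(y+\sqrt\eps\,\xi)$ tends to a nonzero multiple of a rescaled Hermite polynomial of degree $n$, which has $n$ simple real roots. This zero thus accounts for $n$ sign changes at time $2\tau-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
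Near a configuration with repeated points, replace the Dirac masses of each cluster by their successive divided differences. Their convolutions with $k_\tau$ are linearly independent and analytic in $\om$. So $E$ extends to a symmetric analytic function on $\mathbb{T}^M$. Its gradient flow preserves the diagonals, so distinct points stay distinct. By \L ojasiewicz's theorem~\cite{loj}, every gradient trajectory of an analytic function on a compact manifold converges to a critical point. Suppose that $E>0$ at the limit, and let $y_k$ be its distinct points, with multiplicities $m_k$.

Let $q_k(x)=\prod(x-\om_i)$, the product being over the $k$-th cluster. The part of $\nu$ in this cluster maps a test function $\varphi$ to the divided difference of $p_k\varphi$ at the roots of $q_k$. Here $p_k$ is a polynomial of degree less than $m_k$ that depends continuously on $\om$. For distinct points, $a_i=p_k(\om_i)/q_k'(\om_i)$, and thus
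\[
-\partial_{\om_i}E=v_k(\om_i),\qquad v_k=p_k\,H/q_k .
\]
Since $H/q_k$ is a divided difference of $H$, the field $v_k$ converges in $\mathcal{C}^1$ near $y_k$. At the limit, $v_k(y_k)=0$. We show that $v_k'(y_k)>0$.

At the limit, write $p_k\sim c_k(x-y_k)^{m_k-n_k}$ near $y_k$ with $c_k\ne0$, and set $n_k=0$ if $p_k=0$. Then $\nu$ has length $n_k$ at $y_k$. Moreover, $H$ vanishes at $y_k$ to order at least $n_k+1$. Indeed, it vanishes to order at least $m_k$, and $v_k(y_k)=0$ gives one more order when $n_k=m_k$. Let $\bar n_k\in\{n_k,n_k+1\}$ be even, and let $S=\sum_k\bar n_k$.

Suppose that $H$ has $S+1$ zeros, counted with multiplicity. Then $\bar\nu-\nu$ annihilates an $(S+1)$-dimensional space of functions $k_{2\tau}\star\varsigma$ with $\varsigma$ of length at most $S+1$. This space contains some $\varphi\ne0$ vanishing to order at least $\bar n_k$ at each $y_k$. By Lemma~\ref{lem:zeros}, these orders are exact and $\varphi$ has no other zero, so we may take $\varphi\ge0$. Then $\int\varphi\dd\bar\nu=\langle\nu,\varphi\rangle=0$. Thus $\bar\nu$ is carried by the points $y_k$, and $E=0$, a contradiction.

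So $H$ has at most $S$ zeros. Hence each $n_k$ is odd, $H$ vanishes to order exactly $n_k+1$ at $y_k$, and it has no other zero. As $\int H\dd\bar\nu>0$, we get $H\ge0$. Now repeat the construction with $S-1$ of the zeros of $H$. It yields $\varphi\ge0$ vanishing to order exactly $n_k-1$ at $y_k$ and $n_l+1$ at each other $y_l$. Then
\[
c_k\frac{\varphi^{(n_k-1)}(y_k)}{(n_k-1)!}=\langle\nu,\varphi\rangle=\int\varphi\dd\bar\nu\ge0,
\]
so $c_k>0$. Therefore $v_k'(y_k)=c_kH^{(n_k+1)}(y_k)/(n_k+1)!>0$.

For large times, the distance between two points of a cluster would thus be increasing, and it could not tend to $0$. So $m_k=n_k=1$ for all $k$, and the weights $c_k$ are positive. In particular, $H$ has $2M$ zeros. If $\bar\nu$ consists of at most $M-1$ atoms, then $\bar\nu-\nu$ has length at most $2M-1$, which contradicts Lemma~\ref{lem:zeros}.
\end{proof}

\section*{Conclusion}

For smooth, uniformly convex targets in one dimension, unregularized VarPro finds the best network of a given large width from any initialization with distinct features (Theorem~\ref{thm:rate}). Its features follow an ultra-fast diffusion towards the density that is optimal for approximation (Theorem~\ref{thm:ufd}). Compared with~\cite{bpv}, this shows that the learned distribution depends on what limits the network. A penalty on the outer weights leads to the teacher density $g$, while a limited number of neurons leads to $g^{2/5}$.

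Our results concern continuous time, the population risk, uniform data and one-dimensional features. Several questions remain open:
\begin{itemize}
\item Comparing the limit energies $\lambda\int g^2/\mu$ and $N^{-4}\int g^2/\mu^4$ suggests a transition between the two diffusions when the ridge parameter is of order $M^{-4}$. We have not proved this.
\item For targets with inflection points, we expect~\eqref{eq:ufd} to hold on each nodal interval. Proposition~\ref{prop:trap} shows that knots may fail to cross between these intervals, but it does not describe typical initializations.
\item In higher dimension, the stress becomes a tensor, and its conservation no longer forces neighboring cells to have comparable sizes. It is not clear what should replace Proposition~\ref{prop:rigid}.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{angenent} S. Angenent. The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390, 1988.

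\bibitem{bpv} R. Barboni, G. Peyr\'e and F.-X. Vialard. Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. arXiv:2504.18208, 2025.

\bibitem{bcsw} D. L. Barrow, C. K. Chui, P. W. Smith and J. D. Ward. Unicity of best mean approximation by second order splines with variable knots. \emph{Math. Comp.} 32, 1131--1143, 1978.

\bibitem{bs} D. L. Barrow and P. W. Smith. Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. \emph{Quart. Appl. Math.} 36, 1978.

\bibitem{deboor} C. de Boor. \emph{A Practical Guide to Splines}. Springer, 1978.

\bibitem{braess} D. Braess. \emph{Nonlinear Approximation Theory}. Springer, 1986.

\bibitem{cgi} E. Caglioti, F. Golse and M. Iacobelli. A gradient flow approach to quantization of measures. \emph{Math. Models Methods Appl. Sci.} 25, 2015.

\bibitem{chizat} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194, 2022.

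\bibitem{chizatbach} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem{cccf} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

\bibitem{devore} R. DeVore. Nonlinear approximation. \emph{Acta Numerica} 7, 1998.

\bibitem{dhp} R. DeVore, B. Hanin and G. Petrova. Neural network approximation. \emph{Acta Numerica} 30, 2021.

\bibitem{dus} M. Dus. Grassmannian geometry and global convergence of variable projection for neural networks. arXiv:2601.22897, 2026.

\bibitem{fa} K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks} 13, 2000.

\bibitem{gw} R. Gentile and G. Welper. Approximation results for gradient descent trained shallow neural networks in $1d$. arXiv:2209.08399, 2022.

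\bibitem{gb} M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.

\bibitem{gp} G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.} 10, 1973.

\bibitem{ips} M. Iacobelli, F. S. Patacchini and F. Santambrogio. Weighted ultrafast diffusion equations: from well-posedness to long-time behaviour. \emph{Arch. Ration. Mech. Anal.} 232, 2019.

\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem{jupp} D. L. B. Jupp. Approximation to data by splines with free knots. \emph{SIAM J. Numer. Anal.} 15, 1978.

\bibitem{kfl} M. Kalra, M. Ferreira Da Costa and K. Lee. Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593, 2026.

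\bibitem{ks} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{loj} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984.

\bibitem{mb} P. Marion and R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. \emph{NeurIPS}, 2023.

\bibitem{otto} F. Otto. $L^1$-contraction and uniqueness for quasilinear elliptic-parabolic equations. \emph{J. Differential Equations} 131, 1996.

\bibitem{ta} Y. Traonmilin and J.-F. Aujol. The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem. arXiv:1811.12000, 2018.

\bibitem{welper} G. Welper. Nonlinear behaviour of critical points for a simple neural network. \emph{Transactions on Machine Learning Research}, 2024.

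\bibitem{zbgl} J. P. Zimmermann, A. Balakin, M. Grillo and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

\end{thebibliography}

\end{document}
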